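\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[plain]{fullpage}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\CH}{\mathsf{CH}}

\title{Nearly Optimal Testing Is PSPACE-Complete\\ in the Gaussian Location Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of $M$ null values for the mean of a Gaussian vector with identity covariance, against the single alternative that the mean is zero. The null values are generated by a short program. We construct an explicit sequence of such problems in which some test has size tending to zero and power tending to one, yet \emph{every} test whose power exceeds its size by a fixed margin is PSPACE-hard to evaluate. Unless PSPACE equals the counting hierarchy, the likelihood ratio test fails on this sequence, as do Bayes factors for explicit priors and any fixed number of least-favorable-distribution updates. We also show that deciding whether the power envelope is near the nominal level or near one is PSPACE-complete. A version of the mirror descent routine of Aradillas Fern\'andez et al.\ (2025) supplies the matching upper bound.
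\end{abstract}

\section{Introduction}

Suppose that a researcher observes a random element $Y$ and wishes to test
\begin{equation}\label{eq:problem}
\mathbf{H}_0: Y\sim F_\theta \text{ for some }\theta\in\Theta
\qquad\text{\emph{vs.}}\qquad \mathbf{H}_1: Y\sim G,
\end{equation}
where the nuisance parameter $\theta$ takes $M$ values. The most powerful test compares $G$ with the mixture of the $F_\theta$ under a least-favorable distribution. Elliott, M\"uller, and Watson (2015) look for this distribution by iteration: form the Bayes factor test for the current prior, compute its null rejection rates, and move prior mass toward the values that over-reject. Aradillas Fern\'andez et al.\ (2025) identify a variant of this scheme as stochastic mirror descent and prove that $O(\ln M)$ iterations suffice at any fixed level and accuracy.

Each iteration, however, sums over $\Theta$, and a grid for the nuisance parameter is exponentially large in its dimension. Bayesian inference requires sums of the same kind, and maximum likelihood requires a search over the same set. This raises a basic question. Is nearly optimal testing just one more problem of integration or maximization, or is the long sequence of updates essential?

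We show that, under standard assumptions in complexity theory, it is essential. This is already so in the Gaussian location model with a point alternative,
\begin{equation}\label{eq:gauss}
Y\sim\Nc(\mu,I_d),\qquad \mathbf{H}_0:\mu\in\{\mu(\theta):\theta\in\{0,1\}^k\}
\qquad\text{\emph{vs.}}\qquad \mathbf{H}_1:\mu=0,
\end{equation}
where $\mu(\theta)$ is easy to compute. Every likelihood in \eqref{eq:gauss} has a closed form and every distribution is easy to simulate.

The first result (Theorem \ref{thm:test}) concerns one explicit sequence of problems of this form. In the $n$-th problem some test has both error probabilities at most $1/n$. Yet any tests whose power exceeds their size by $1/n$ can serve as subroutines in small circuits that solve every problem in $\PSPACE$, the class of problems solvable with polynomial memory. The statement is about evaluating the test at the observed data, so unlimited advance tabulation of weights and critical values does not avoid it. The class $\PSPACE$ is believed to be out of reach of any fixed number of nested exact integrations and maximizations. If so, all procedures of that kind fail on our sequence (Corollary \ref{cor:depth}).

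The second result (Theorem \ref{thm:envelope}) concerns the power envelope. It is $\PSPACE$-complete to decide whether the best level-$\alpha$ test of \eqref{eq:gauss} has power at most $\alpha+\epsilon$ or at least $1-\epsilon$.

The third result (Theorem \ref{thm:upper}) is the matching upper bound. Because mirror descent uses $O(\ln M)$ iterations, it can be run with memory polynomial in the length of the model's description. It follows that nearly optimal tests for all explicit Gaussian problems have small circuits \emph{if and only if} $\PSPACE$ has small circuits.

\medskip
{\scshape Related Literature:} Besides the two papers above, numerical work on optimal tests includes Ketz, McCloskey, and Scherer (2025). Convex Gaussian hypotheses are tractable (Goldenshluger, Juditsky, and Nemirovski, 2015). With the two hypotheses exchanged, our instances are combinatorial testing problems in the sense of Arias-Castro et al.\ (2008) and Addario-Berry et al.\ (2010).

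The closest earlier result is due to Liu (2026). In proving that two-message quantum interactive proofs capture $\PSPACE$, Liu turns the protocol of Shamir (1992) and Shen (1992) into a sampler, and shows that it is $\PSPACE$-hard to decide whether some input distribution makes its output uniform. In our language, this is hardness of the power envelope when the $F_\theta$ are arbitrary discrete distributions given by samplers. Part 1 of our Lemma \ref{lem:lists} is a version of that result, and we claim no novelty for it. We add two things. One is hardness of every nontrivial \emph{test} for a fixed sequence of problems. The other is the passage to \eqref{eq:gauss}, where the only randomness is additive white noise.

Known gaps between statistical and computational performance rest on assumptions such as hardness of planted clique (Berthet and Rigollet, 2013; Ma and Wu, 2015), of lattice problems (Bruna et al., 2021), or of $\mathsf{NP}$ (Zhang, Wainwright, and Jordan, 2014). For two simple hypotheses that can be simulated, such a gap is equivalent to the existence of pseudorandom generators (Goldreich, 1990). In those settings, exact maximization or integration closes the gap. In ours it does not, unless $\PSPACE$ equals the counting hierarchy.

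Our proofs borrow several techniques. The truncated second-moment calculation at a detection threshold is classical (Ingster and Suslina, 2003). The step that turns a divergence gap into a total variation gap is modeled on Goldreich, Sahai, and Vadhan (1999) and on channel resolvability (Han and Verd\'u, 1993). The worst-case to average-case reduction is that of Sudan, Trevisan, and Vadhan (2001); see also Trevisan and Vadhan (2007). Theorem \ref{thm:upper} is a standard use of multiplicative weights (Luby and Nisan, 1993; Jain, Upadhyay, and Watrous, 2009; Arora, Hazan, and Kale, 2012).

\medskip
{\scshape Outline:} Section \ref{sec:notation} fixes definitions. Section \ref{sec:main} states the theorems and the two constructions behind them. Section \ref{sec:example} carries the lower bounds over to a regression with continuous nuisance parameters. Section \ref{sec:lfd} treats least-favorable distributions, and Section \ref{sec:conclusion} concludes. Proofs are in Appendices \ref{app:main} and \ref{app:more}.

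\section{Notation and Statement of the Problem}\label{sec:notation}

\subsection{The Hypothesis Testing Problem}

Fix a rational level $\alpha\in(0,1)$. A test is a measurable function $\varphi$ with values in $[0,1]$. Its size is $\max_\theta\int\varphi\,dF_\theta$ and its power is $\int\varphi\,dG$. The \emph{power envelope} $\bar v$ is the largest power of a test of size at most $\alpha$. For a prior $\lambda$, put $F_\lambda=\sum_\theta\lambda_\theta F_\theta$. With $\TV$ denoting total variation distance, every test and every prior satisfy
\begin{equation}\label{eq:tv}
\text{power}(\varphi)-\text{size}(\varphi)\le \int\varphi\,dG-\int\varphi\,dF_\lambda\le \TV(F_\lambda,G).
\end{equation}
Let $f_\theta$ and $g$ be densities with respect to a measure $\nu$. For multipliers $\kappa\in\R^M_+$, weak duality gives
\begin{equation}\label{eq:dual}
\bar v\le f(\kappa)\equiv\int\Big(g-\sum_\theta\kappa_\theta f_\theta\Big)_+d\nu+\alpha\sum_\theta\kappa_\theta .
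\end{equation}
Following Aradillas Fern\'andez et al.\ (2025), a prior $\lambda$ is \emph{$\epsilon$-least favorable} if $f(\mathrm{cv}\cdot\lambda)\le\bar v+\epsilon$ for some constant $\mathrm{cv}>0$.

\subsection{Descriptions of Models and Tests}

\begin{definition}\label{def:model}
A \emph{Gaussian problem} consists of a rational $a>0$ and a Boolean circuit $S:\{0,1\}^k\to\{0,1\}^d$. It denotes \eqref{eq:gauss} with $\mu(\theta)=aS(\theta)$. A \emph{simulable problem} consists of circuits that sample $F_\theta$, given $\theta\in\{0,1\}^k$, and $G$ from fair coins. A sequence of problems is \emph{explicit} if the $n$-th can be written down in time polynomial in $n$.
\end{definition}

Thus $M=2^k$, and $k$ is at most the length of the description.

\begin{definition}
A test is \emph{digital} if its decision is a Boolean function of $l$ fair coins and of the data, with each coordinate clipped to $[-2^l,2^l]$ and rounded down to a multiple of $2^{-l}$. Along a sequence of problems, $l$ must be polynomially bounded. The Boolean function is unrestricted.
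\end{definition}

We use standard notions from complexity theory; see Arora and Barak (2009). Deciding whether a quantified Boolean formula is true is $\PSPACE$-complete. Moreover, the restriction of any $\PSPACE$ language to inputs of a given length is expressed by such a formula with free variables, which can be constructed in polynomial time (Stockmeyer and Meyer, 1973). The class $\Ppoly$ consists of the languages that have circuits of polynomial size. A circuit \emph{with $\varphi$ gates} may also call the Boolean function $\varphi$.

The counting hierarchy is $\CH=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots$. It contains everything obtained from polynomial-time computations by a fixed number of nested sums and maxima over exponentially large sets, carried out to polynomially many digits. One has $\mathsf{NP}\subseteq\CH\subseteq\PSPACE$. The standard conjectures $\CH\ne\PSPACE$ and $\PSPACE\not\subseteq\Ppoly$ are unproved.

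\section{Main Results}\label{sec:main}

\subsection{Problems in Which Every Nontrivial Test Is Hard}

\begin{thm}\label{thm:test}
There is an explicit sequence of Gaussian problems with the following properties.
\begin{enumerate}
\item The $n$-th problem has a test with size at most $1/n$ and power at least $1-1/n$.
\item Let $(\varphi_n)$ be any digital tests such that $\mathrm{power}(\varphi_n)\ge\mathrm{size}(\varphi_n)+1/n$ for all large $n$. Then every language in $\PSPACE$ is decided by polynomial-size circuits with $\varphi_n$ gates.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:depth}
Let $(\varphi_n)$ be digital tests for this sequence that are computed by polynomial-size circuits with gates for a fixed language in $\CH$. Unless $\CH=\PSPACE$, we have $\mathrm{power}(\varphi_n)<\mathrm{size}(\varphi_n)+1/n$ for infinitely many $n$.
\end{cor}

\begin{proof} Both statements are proved in Appendix \ref{app:lower}. \end{proof}

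The corollary covers the following procedures, implemented to polynomially many digits:
\begin{itemize}
\item the generalized likelihood ratio test;
\item the Bayes factor test for any prior that a polynomial-size circuit can sample or evaluate;
\item bootstrap and maximized $p$-values based on these statistics;
\item any fixed number of mirror descent updates, with exact rejection rates, started from such a prior.
\end{itemize}
The critical values and step sizes are arbitrary, because they can be built into the circuits.

\subsection{The Power Envelope}

\begin{thm}\label{thm:envelope}
Given a closed quantified Boolean formula $\Psi$ and an integer $1/\epsilon$, one can construct in time polynomial in $|\Psi|$ and $1/\epsilon$ a Gaussian problem such that:
\begin{enumerate}
\item if $\Psi$ is true, every test satisfies $\mathrm{power}\le\mathrm{size}+\epsilon$;
\item if $\Psi$ is false, some test has size at most $\epsilon$ and power at least $1-\epsilon$.
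\end{enumerate}
Consequently, for each fixed $0<\epsilon<(1-\alpha)/2$, distinguishing $\bar v\le\alpha+\epsilon$ from $\bar v\ge1-\epsilon$ in Gaussian problems is $\PSPACE$-complete.
\end{thm}

\begin{proof} See Appendix \ref{app:lower}. \end{proof}

Since $\alpha\le\bar v\le1$, the guess $(1+\alpha)/2$ is always within $(1-\alpha)/2$ of $\bar v$. By the theorem, guaranteeing any smaller constant error is $\PSPACE$-hard.

\begin{remark}
All vectors $S(\theta)$ in our construction have the same number of ones. Consider the problem of detecting an elevated mean on one of a class of equally large sets of coordinates, with risk equal to the false alarm rate plus the largest miss rate (Arias-Castro et al., 2008). For classes generated by a circuit, Theorem \ref{thm:envelope} shows that it is $\PSPACE$-hard to distinguish minimax risk near zero from minimax risk near one.
\end{remark}

\subsection{Nearly Optimal Tests in Polynomial Space}

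\begin{thm}\label{thm:upper}
Consider a simulable or Gaussian problem with description length $n$, and let $1/\epsilon$ be an integer. Using space polynomial in $n$ and $1/\epsilon$, one can evaluate a digital test of size at most $\alpha$ and power at least $\bar v-\epsilon$, and can compute $\bar v$ to within $\epsilon$.
\end{thm}

\begin{proof} See Appendix \ref{app:upper}. \end{proof}

Theorems \ref{thm:test} and \ref{thm:upper} together give a characterization.

\begin{cor}
The following are equivalent: (i) $\PSPACE\subseteq\Ppoly$; (ii) every explicit sequence of Gaussian problems has digital tests of size at most $\alpha$ and power at least $\bar v-1/n$ that are computed by polynomial-size circuits.
\end{cor}

\subsection{The Two Constructions Behind the Lower Bounds}

The first construction is discrete. A \emph{list model} is a circuit that maps a parameter $\pi$ to a list of $K$ symbols in $\{0,1\}^b$. Let $D_\pi$ be the law of a uniformly chosen entry of the list, let $D_\lambda$ be its mixture under a prior $\lambda$, and let $U$ be uniform on $\{0,1\}^b$. The model is \emph{$\gamma$-separated} if some set $\Ac$ satisfies $D_\pi(\Ac)\le U(\Ac)-\gamma$ for all $\pi$.

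\begin{lemma}\label{lem:lists}
Let $\Psi$ be a quantified Boolean formula, and let $\chi$ be its truth value as a function of its free variables. In polynomial time one can construct a polynomially bounded integer $1/\gamma$ and a list model of either of the following kinds.
\begin{enumerate}
\item (For closed $\Psi$.) If $\Psi$ is true, then $D_\lambda=U$ for some $\lambda$. If $\Psi$ is false, the model is $\gamma$-separated.
\item The model is $\gamma$-separated, and some prior $\lambda$ has this property: whenever $\psi:\{0,1\}^b\to\{0,1\}$ satisfies $\E_U\psi-\E_{D_\lambda}\psi\ge\delta>0$, a polynomial-size circuit with one $\psi$ gate agrees with $\chi$ on at least a fraction $1/2+\delta$ of inputs.
\end{enumerate}
\end{lemma}

\begin{proof} See Appendix \ref{app:lists}. \end{proof}

There are two obstacles to moving from lists to \eqref{eq:gauss}. A list model reveals one random entry, and the parameter has no influence on which one. In \eqref{eq:gauss}, the parameter controls everything except the noise. In addition, the alternative must be white noise itself, which is not a nontrivial mixture of the laws $\Nc(\mu,I_d)$. The next result overcomes both obstacles and is the main step of the paper.

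\begin{prop}\label{prop:encoder}
Let $N$ be an integer larger than an absolute constant, and let $1\le b,K\le N$. In time polynomial in $N$ one can construct a multiple $B$ of $K$, a rational $a>0$, and a circuit that maps an array $s\in(\{0,1\}^b)^B$ and a string $r$ to a vector $S(s,r)\in\{0,1\}^d$ with a fixed number of ones, such that the following holds. For a law $D$ on arrays, let $\mathsf T(D)$ be the law of $aS(s,r)+W$, where $s\sim D$, the uniform string $r$, and $W\sim\Nc(0,I_d)$ are independent.
\begin{enumerate}
\item $\TV\big(\mathsf T(U^{\otimes B}),\Nc(0,I_d)\big)\le1/N$.
\item Suppose that the $B/K$ consecutive groups of $K$ symbols are independent under each of $D$ and $D'$, and that every single symbol has the same law under $D$ as under $D'$. Then $\TV(\mathsf T(D),\mathsf T(D'))\le1/N$.
\item For every $\Ac\subseteq\{0,1\}^b$ there is a test that rejects with probability at least $1-1/N$ under $\Nc(0,I_d)$, and with probability at most $1/N$ under every $\Nc(aS(s,r),I_d)$ for which the fraction of symbols of $s$ in $\Ac$ is at most $U(\Ac)-1/N$.
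\end{enumerate}
\end{prop}

\begin{proof} See Appendices \ref{app:block} and \ref{app:encoder}. \end{proof}

The encoding is therefore sensitive to the frequencies of the symbols but not to their dependence within groups. It has two stages. First, each symbol is sent as a random codeword whose amplitude is just below the detection threshold. The noise then acts like an erasure channel: it reveals the symbol with a small probability $p$ and hides it otherwise. Many symbols are revealed, but almost never two from the same group.

Second, the whole signal is placed in one of $2^J$ nearly orthogonal subspaces. We choose $J\ln2$ slightly above the typical log likelihood ratio of a uniformly random array, so that such an array is lost in the noise. An array with the wrong frequencies is rarer under white noise by a further exponential factor, and can still be found.

\section{Illustrative Example}\label{sec:example}

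The lower bounds do not depend on a discrete nuisance parameter or on a description by circuits. Consider the nonlinear regression
\begin{equation}\label{eq:quad}
\mathbf H_0: Y_j=q_j(\theta)+W_j,\ \ j=1,\dots,d',\ \ \text{for some }\theta\in\R^{k'}
\qquad\text{\emph{vs.}}\qquad \mathbf H_1:Y=W,
\end{equation}
where $W\sim\Nc(0,I_{d'})$ and each $q_j$ is a polynomial of degree at most two, given by its rational coefficients.

\begin{prop}\label{prop:quad}
Theorem \ref{thm:test} and parts 1 and 2 of Theorem \ref{thm:envelope} also hold for problems of the form \eqref{eq:quad}.
\end{prop}

\begin{proof} See Appendix \ref{app:quad}. \end{proof}

If all $q_j$ have degree at most one, the least-favorable distribution is a point mass at the null mean closest to zero, and least squares finds it. Allowing degree two makes the problem $\PSPACE$-hard.

\section{Sampling Least-Favorable Distributions}\label{sec:lfd}

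One might hope that an approximate least-favorable distribution, although hard to find, can always be represented by a flexible simulator of moderate size. This is also unlikely. The class $\mathsf{AM}$ below is a randomized version of $\mathsf{NP}$, and $\PSPACE=\mathsf{AM}$ would collapse the polynomial hierarchy.

\begin{prop}\label{prop:lfd}
Fix $0<\epsilon<1-\alpha$. Suppose that every Gaussian problem has an $\epsilon$-least favorable distribution that is sampled by a circuit of size polynomial in the description length. Then $\PSPACE=\mathsf{AM}$.
\end{prop}

\begin{proof} See Appendix \ref{app:lfd}. \end{proof}

\section{Conclusion}\label{sec:conclusion}

Nearly optimal testing with nuisance parameters has exactly the complexity of polynomial space, even for a Gaussian mean and a point alternative. The logarithmic iteration count of mirror descent gives the upper bound. The lower bound shows that, unless $\CH=\PSPACE$, no fixed number of rounds of exact integration can replace those iterations.

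These are worst-case results. Our instances have very large polynomial dimension, and they say nothing against numerical methods for a few nuisance parameters. They do show that an efficient method in high dimension must use more structure than Gaussian errors and a smooth, explicit mean function. Which conditions short of convexity suffice remains open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Addario-Berry, L., N. Broutin, L. Devroye, and G. Lugosi (2010): ``On combinatorial testing problems,'' \emph{Annals of Statistics}, 38, 3063--3092.
\item Aradillas Fern\'andez, A., J. Blanchet, J. L. Montiel Olea, C. Qiu, J. Stoye, and L. Tan (2025): ``Approximate least-favorable distributions and nearly optimal tests via stochastic mirror descent,'' arXiv:2511.16925.
\item Arias-Castro, E., E. Cand\`es, H. Helgason, and O. Zeitouni (2008): ``Searching for a trail of evidence in a maze,'' \emph{Annals of Statistics}, 36.
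\item Arora, S., and B. Barak (2009): \emph{Computational Complexity: A Modern Approach}, Cambridge University Press.
\item Arora, S., E. Hazan, and S. Kale (2012): ``The multiplicative weights update method: a meta-algorithm and applications,'' \emph{Theory of Computing}, 8.
\item Berthet, Q., and P. Rigollet (2013): ``Complexity theoretic lower bounds for sparse principal component detection,'' \emph{COLT}.
\item Bruna, J., O. Regev, M. J. Song, and Y. Tang (2021): ``Continuous LWE,'' \emph{STOC}.
\item Elliott, G., U. K. M\"uller, and M. W. Watson (2015): ``Nearly optimal tests when a nuisance parameter is present under the null hypothesis,'' \emph{Econometrica}, 83, 771--811.
\item Fortnow, L. (1987): ``The complexity of perfect zero-knowledge,'' \emph{STOC}.
\item Goldenshluger, A., A. Juditsky, and A. Nemirovski (2015): ``Hypothesis testing by convex optimization,'' \emph{Electronic Journal of Statistics}, 9.
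\item Goldreich, O. (1990): ``A note on computational indistinguishability,'' \emph{Information Processing Letters}, 34.
\item Goldreich, O., and L. Levin (1989): ``A hard-core predicate for all one-way functions,'' \emph{STOC}.
\item Goldreich, O., A. Sahai, and S. Vadhan (1999): ``Can statistical zero knowledge be made non-interactive?'' \emph{CRYPTO}.
\item Han, T. S., and S. Verd\'u (1993): ``Approximation theory of output statistics,'' \emph{IEEE Transactions on Information Theory}, 39.
\item Ingster, Y., and I. Suslina (2003): \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer.
\item Jain, R., S. Upadhyay, and J. Watrous (2009): ``Two-message quantum interactive proofs are in PSPACE,'' \emph{FOCS}.
\item Karp, R., and R. Lipton (1980): ``Some connections between nonuniform and uniform complexity classes,'' \emph{STOC}.
\item Ketz, P., A. McCloskey, and J. Scherer (2025): ``Numerical analysis of test optimality,'' arXiv:2512.19843.
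\item Liu, Y. (2026): ``Two messages suffice for quantum interactive proof systems,'' arXiv:2611.31236.
\item Luby, M., and N. Nisan (1993): ``A parallel approximation algorithm for positive linear programming,'' \emph{STOC}.
\item Ma, Z., and Y. Wu (2015): ``Computational barriers in minimax submatrix detection,'' \emph{Annals of Statistics}, 43.
\item Sahai, A., and S. Vadhan (2003): ``A complete problem for statistical zero knowledge,'' \emph{Journal of the ACM}, 50.
\item Shamir, A. (1992): ``IP = PSPACE,'' \emph{Journal of the ACM}, 39.
\item Shen, A. (1992): ``IP = PSPACE: simplified proof,'' \emph{Journal of the ACM}, 39.
\item Stockmeyer, L., and A. Meyer (1973): ``Word problems requiring exponential time,'' \emph{STOC}.
\item Sudan, M., L. Trevisan, and S. Vadhan (2001): ``Pseudorandom generators without the XOR lemma,'' \emph{Journal of Computer and System Sciences}, 62.
\item Trevisan, L., and S. Vadhan (2007): ``Pseudorandomness and average-case complexity via uniform reductions,'' \emph{Computational Complexity}, 16.
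\item Zhang, Y., M. Wainwright, and M. Jordan (2014): ``Lower bounds on the performance of polynomial-time algorithms for sparse linear regression,'' \emph{COLT}.
\end{list}}

\appendix
\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Lemma \ref{lem:lists}}\label{app:lists}

{\scshape Step 1: Arithmetization.} This step follows Shen (1992). We may assume that $\Psi$ is in prenex form with a 3-CNF matrix. Let its variables be $x_1,\dots,x_m$, of which the first $m_0$ are free. Let $\F$ be a field whose order $q$ is a power of two, to be fixed below. Let $P_0:\F^m\to\F$ be the polynomial obtained from the matrix by reading $\neg u$ as $1-u$, $u\wedge u'$ as $uu'$, and $u\vee u'$ as $1-(1-u)(1-u')$.

Write $P|_0$ and $P|_1$ for $P$ with $x_j$ set to $0$ and to $1$, and define
\[
\forall_jP=P|_0\,P|_1,\qquad \exists_jP=1-(1-P|_0)(1-P|_1),\qquad L_jP=(1-x_j)P|_0+x_jP|_1 .
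\]
For $j=m,\dots,m_0+1$, apply $L_1,\dots,L_m$ and then the quantifier of $x_j$. Finish with $L_1,\dots,L_m$. This produces polynomials $P_0,\dots,P_{H-1}$. Extra applications of $L_1$ at the end make $H+1$ a power of two.

Let $d_0$ be the maximum of $2$, $m$, and three times the number of clauses. Each $P_i$ has degree at most $d_0$ in each variable. The last one is multilinear and equals $\chi(x_1,\dots,x_{m_0})$ on $\{0,1\}^m$. Let $\bar x\in\{0,1\}^m$ collect the last bit of each coordinate of $x\in\F^m$, and set $P_H(x)=P_{H-1}(\bar x)\in\{0,1\}$. Take $q$ to be the least power of two exceeding $4Hd_0$.

For $x,e\in\F^m$ define lines as follows. If $1\le i<H$ and the $i$-th operator acts on $x_j$, let $\ell_i(t)$ be $x$ with $t$ added to coordinate $j$. Let $\ell_H(t)=\bar x+te$. For every $1\le i\le H$:
\begin{itemize}
\item $P_{i-1}\circ\ell_i$ is a polynomial of degree at most $d_0$;
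\item $P_i(x)=O_i(x,P_{i-1}\circ\ell_i)$ for a polynomial-time rule $O_i$;
\item if $(x,e)$ is uniform and $t\ne0$, then $\ell_i(t)$ is uniform.
\end{itemize}

{\scshape Step 2: The lists.} The symbols are the triples in $\{0,\dots,H\}\times\F^m\times\F$. Their number is a power of two, say $2^b$. The parameter is $\pi=(x,e,h_1,\dots,h_H)$, where each $h_i$ is a univariate polynomial of degree at most $d_0$. Put $v_0=P_0(x)$ and $v_i=O_i(x,h_i)$. The list has one entry for each $(i,t,w,\beta)\in\{0,\dots,H\}\times(\F\setminus\{0\})\times\F\times\{0,1\}$, namely
\[
\begin{cases}
(i,\ x,\ v_i+w)&\text{if }w\neq0,\\
(i-1,\ \ell_i(t),\ h_i(t))&\text{if }w=0,\ i\ge1,\\
(H,x,1)\text{ in part 1},\quad (H,x,\beta)\text{ in part 2}&\text{if }w=0,\ i=0.
\end{cases}
\]

{\scshape Step 3: Separation.} Let $\Ac$ be the set of triples of the form $(i,x,P_i(x))$, so that $U(\Ac)=1/q$. Fix $\pi$ and condition on the index $i$.

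Suppose $i\ge1$. If $h_i=P_{i-1}\circ\ell_i$, then $v_i=P_i(x)$, and the entry lies in $\Ac$ exactly when $w=0$. Otherwise it lies in $\Ac$ for at most one nonzero $w$ and, when $w=0$, for at most $d_0$ values of $t$. In both cases the probability is at most $q^{-1}(1+d_0/(q-1))$.

For $i=0$ the probability is $1/(2q)$ in part 2. It is zero in part 1 when $\Psi$ is false. In either situation,
\[
D_\pi(\Ac)\le\frac{H+1/4+1/2}{q(H+1)}=\frac1q-\gamma,\qquad\gamma\equiv\frac1{4q(H+1)} .
\]

{\scshape Step 4: The prior.} Let $\lambda$ draw $(x,e)$ uniformly and set $h_i=P_{i-1}\circ\ell_i$. The entries with $w\neq0$ give mass $2^{-b}$ to each triple outside $\Ac$. Those with $w=0$ and $i\ge1$ give mass $2^{-b}$ to each triple of $\Ac$ whose first coordinate is below $H$.

In part 1, the remaining entries give mass $2^{-b}$ to each $(H,x,1)$. Hence $D_\lambda=U$ when $\Psi$ is true.

In part 2, they give mass $2^{-b-1}$ to each of $(H,x,0)$ and $(H,x,1)$. Hence, with $x$ uniform,
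\[
\E_U\psi-\E_{D_\lambda}\psi=\frac{\E\big[\psi(H,x,P_H(x))-\psi(H,x,1-P_H(x))\big]}{2q(H+1)} .
\]
If the left side is at least $\delta$, the numerator is at least $2\delta$. Draw a fair bit $\beta$, and output $\beta$ if $\psi(H,x,\beta)=1$ and $1-\beta$ otherwise. The output equals $P_H(x)=\chi(\bar x_1,\dots,\bar x_{m_0})$ with probability at least $1/2+\delta$. Fixing $\beta$ and all other bits of $x$ at their best values gives the required circuit. \qed

\subsection{Encoding One Symbol}\label{app:block}

In this subsection and the next, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and are uniform in everything else. We take $N$ large and write $\Nc$ for a standard Gaussian law of any dimension. Set
\[
p=N^{-20},\qquad A=N^4,\qquad\omega=4N^{-3},\qquad\sigma=N^{-45},\qquad\rho=N^{-100}.
\]
Let $z$ be the $1-p$ quantile of a standard normal variable $Z$, so that $1\le z=O(\sqrt{\ln N})$. Put $\tau=A+z$, and choose an integer $L$ with
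\begin{equation}\label{eq:L}
\tau^2/2+N\le L\ln2\le\tau^2/2+2N .
\end{equation}
By Mills' inequality, the normal density at $z$ is at most $2zp$. Also, given $Z>z$, the excess $Z-z$ is stochastically smaller than a half-normal variable. Therefore
\begin{equation}\label{eq:mills}
\Pr(z<Z\le z+2\omega)\le4z\omega p=o(p/N^2),\qquad\E(Z-z)_+^2\le p .
\end{equation}

We use Reed--Solomon codes. To encode strings of length $l$, let $Q$ be the least power of four that is at least $l/\rho$. Read a string as a polynomial of degree below $l$ over the field of order $Q$. Its \emph{codeword} is $Q^{-1/2}$ times the indicator of the graph of that polynomial. Codewords are unit vectors in $\R^{Q^2}$, and distinct codewords have inner product in $[0,\rho]$.

Take $l=b+L$ and write the codewords as $c(s,r)$, with $s\in\{0,1\}^b$ and $r\in\{0,1\}^L$. Let $\Gamma_s$ be the law of $Ac(s,r)+W$ for uniform $r$ and $W\sim\Nc$. Let $\Gamma$ be the average of the $\Gamma_s$. Its density with respect to $\Nc$ is
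\[
\mathcal L(y)=2^{-b-L}\sum_c\exp\big(A\langle c,y\rangle-A^2/2\big).
\]
Finally, define
\begin{equation}\label{eq:C}
C=\E\ln\big(1-p+2^{-b-L}e^{AZ+A^2/2}\big).
\end{equation}

\begin{lemma}\label{lem:block}
\begin{enumerate}
\item For each $s$ there is a probability law $\Gamma_s'$ such that $\TV\big(\Gamma_s,(1-p)\Nc+p\Gamma_s'\big)\le\sigma$.
\item For each $\Ac\subseteq\{0,1\}^b$ there is a region $\mathcal R$ such that, for all $(s,r)$,
\[\Pr\big(Ac(s,r)+W\in\mathcal R\big)=p\,\mathbf 1\{s\in\Ac\}+o(p/N^2).\]
\item For every codeword $c_0$,
\[\E\ln\mathcal L(Ac_0+W)=C+o(p/N^2),\qquad\E\big(\ln\mathcal L(Ac_0+W)\big)^2=O(pA^2).\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $Z_c=\langle c,W\rangle$ and $E_c=\exp(AZ_c-A^2/2)$. We start with two estimates. By a union bound and \eqref{eq:L},
\begin{equation}\label{eq:max}
\Pr\big(\max_cZ_c>\tau+\omega\big)\le2^{b+L}e^{-\tau^2/2-A\omega}\le e^{-N}.
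\end{equation}
Next, for any set $\mathcal C$ of at least $2^L$ codewords, let $\bar E_{\mathcal C}$ be the average of $E_c\mathbf 1\{Z_c\le\tau\}$ over $\mathcal C$. We claim that
\begin{equation}\label{eq:var}
\E\bar E_{\mathcal C}=1-p,\qquad\mathrm{Var}(\bar E_{\mathcal C})\le\sigma^2 .
\end{equation}
By a change of measure, each term has mean $\Pr(Z+A\le\tau)=1-p$. Each term is at most $e^{A\tau-A^2/2}\le e^{\tau^2/2}\le e^{-N}2^L$, so the diagonal terms contribute at most $e^{-N}$ to the variance. For $c\neq c'$ with $u=\langle c,c'\rangle\in[0,\rho]$, the expected product of the two terms is
\[
e^{A^2u}\Pr\big(Z_c\le z-Au,\ Z_{c'}\le z-Au\big)\le e^{A^2\rho}\big((1-p)^2+\rho\big).
\]
Here Pinsker's inequality bounds the distance of $(Z_c,Z_{c'})$ from an independent pair by $\frac12\sqrt{-\ln(1-u^2)}\le\rho$. Each covariance is thus at most $O(A^2\rho)=O(N^{-92})$, which proves \eqref{eq:var}.

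{\scshape Part 1.} Let $\mathcal C$ be the set of codewords of $s$. The density of $\Gamma_s$ with respect to $\Nc$ is $\bar E_{\mathcal C}$ plus a nonnegative function with integral $p$. Let that function be the density of $p\Gamma_s'$. The claim follows from $\E|\bar E_{\mathcal C}-(1-p)|\le\sigma$.

{\scshape Part 2.} Let $\mathcal R$ be the set of $y$ such that $\langle c(s',r'),y\rangle>\tau+2\omega$ for some $s'\in\Ac$ and some $r'$. Write $c_0=c(s,r)$ and $y=Ac_0+W$. For $c\ne c_0$ we have $\langle c,y\rangle\le Z_c+A\rho\le Z_c+\omega$. So, outside the event in \eqref{eq:max}, $y\in\mathcal R$ if and only if $s\in\Ac$ and $Z_{c_0}>z+2\omega$. Now apply \eqref{eq:mills}.

{\scshape Part 3.} Write $\mathcal L(Ac_0+W)=X+V$, where
\[
X=2^{-b-L}e^{AZ_{c_0}+A^2/2},\qquad V=2^{-b-L}\sum_{c\neq c_0}e^{A^2\langle c,c_0\rangle}E_c .
\]
The variable $\xi=\ln(1-p+X)$ has mean $C$. Since $Az+A^2/2\le\tau^2/2$, we have $X\le e^{-N}e^{A(Z_{c_0}-z)}$. As $e^{-N}\le p$, it follows that $-2p\le\xi\le A(Z_{c_0}-z)_+$. Hence $\E\xi^2=O(pA^2)$ by \eqref{eq:mills}.

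Let $\mathcal C$ be the set of codewords other than $c_0$. Let $V_0$ be the average of $E_c$ over $\mathcal C$, and put $\zeta=|\ln V_0-\ln(1-p)|$. We have $|\ln V-\ln V_0|\le A^2\rho+2^{1-b-L}\le\sigma$, so
\[
|\ln(X+V)-\xi|\le|\ln V-\ln(1-p)|\le\zeta+\sigma .
\]
It is therefore enough to prove $\E(\zeta+\zeta^2)=o(p/N^2)$.

Let $\mathcal G$ be the event that $\max_cZ_c\le\tau+\omega$ and $\bar E_{\mathcal C}\ge1/2$. On $\mathcal G$, both $V_0$ and $1-p$ are at least $1/2$, so $\zeta\le\ln(1+2|V_0-(1-p)|)$. For $t\ge0$, both $\ln(1+t)$ and its square are at most $t$. Also, on $\mathcal G$ the difference $V_0-\bar E_{\mathcal C}$ is the average of $E_c\mathbf 1\{\tau<Z_c\le\tau+\omega\}$. Thus, by \eqref{eq:var} and \eqref{eq:mills},
\[
\E[(\zeta+\zeta^2)\mathbf 1_{\mathcal G}]\le4\big(\sigma+\Pr(z<Z\le z+\omega)\big)=o(p/N^2).
\]
The complement of $\mathcal G$ has probability $O(\sigma^2)$, by \eqref{eq:max} and \eqref{eq:var}. We always have $\zeta\le1+A^2/2+A\max_c|Z_c|$, and the $L^4$ norm of $\max_c|Z_c|$ is $O(\sqrt{b+L})=O(A)$. By the Cauchy--Schwarz inequality, the complement contributes $O(\sigma A^4)=O(N^{-29})=o(p/N^2)$.
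\end{proof}

\subsection{Proof of Proposition \ref{prop:encoder}}\label{app:encoder}

{\scshape Construction.} Let $B$ be the least multiple of $K$ that is at least $N^{36}$. Put $\Delta=Bp/N^2$, which is of order $N^{14}$. Choose an integer $J$ with
\begin{equation}\label{eq:J}
|J\ln2-BC-\Delta/32|\le\Delta/200 .
\end{equation}
Averaging part 3 of Lemma \ref{lem:block} over codewords shows that $C+o(p/N^2)$ is the Kullback--Leibler divergence of $\Gamma$ from $\Nc$. This is nonnegative, so $J>0$. The same lemma shows that $J$ is polynomially bounded.

Finding $L$ and $J$ requires $z$ and $C$ only to accuracy $N^{-23}$. The expectation \eqref{eq:C} is one-dimensional and its integrand is $A$-Lipschitz in $Z$. Riemann sums therefore give both numbers in time polynomial in $N$.

Let $\tilde c(r_0)$, for $r_0\in\{0,1\}^J$, be the codewords for strings of length $J$. For $r=(r_0,r_1,\dots,r_B)$ put
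\[
u(s,r)=\big(Ac(s_1,r_1),\dots,Ac(s_B,r_B)\big),\qquad aS(s,r)=\tilde c(r_0)\,u(s,r)^\top .
\]
We view this matrix as a vector. Its nonzero entries all equal one rational number $a$, their number is fixed, and $S$ is computable in polynomial time. For a data matrix $Y$, put $Y_{r_0}=Y^\top\tilde c(r_0)$. This vector has law $\Nc$ under $\Nc(0,I_d)$. It has law $\Nc(u(s,r),I)$ under $\Nc(aS(s,r),I_d)$, where $r_0$ is the first component of $r$.

For $y=(y_1,\dots,y_B)$ let $\Lambda(y)=\sum_j\ln\mathcal L(y_j)$, so that $e^\Lambda$ is the density of $\Gamma^{\otimes B}$ with respect to $\Nc$. Under any $\Nc(u(s,r),I)$, Lemma \ref{lem:block} shows that $\Lambda$ has mean $BC+o(\Delta)$ and variance $O(BpA^2)=O(N^{24})$. By Chebyshev's inequality,
\begin{equation}\label{eq:conc}
\Pr\big(|\Lambda-BC|>\Delta/200\big)=O(N^{-4}).
\end{equation}
By averaging, \eqref{eq:conc} also holds under $\Gamma^{\otimes B}$.

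\medskip
{\scshape Part 1.} The density of $\mathsf T(U^{\otimes B})$ with respect to $\Nc$ is $2^{-J}\sum_{r_0}e^{\Lambda(Y_{r_0})}$. It is at least
\[
R=2^{-J}\sum_{r_0}e^{\Lambda(Y_{r_0})}\,\mathbf 1\{\Lambda(Y_{r_0})\le BC+\Delta/200\}.
\]
Under $\Nc$, we have $\E R=1-O(N^{-4})$ by \eqref{eq:conc}. By \eqref{eq:J}, the diagonal terms of $\E R^2$ sum to at most $2^{-J}e^{BC+\Delta/200}\le e^{-\Delta/50}$. For $r_0\neq r_0'$, the expectation of $e^{\Lambda(Y_{r_0})+\Lambda(Y_{r_0'})}$ is an average of terms
\[
\exp\big(\langle\tilde c(r_0),\tilde c(r_0')\rangle\,\langle u,u'\rangle\big)\le e^{\rho BA^2}=1+O(N^{-56}).
\]
Hence $\E(R-1)^2=O(N^{-4})$. The total variation distance is at most $\E(1-R)_+=O(N^{-2})$.

\medskip
{\scshape Part 2.} The data can be generated from $y=u(s,r)+W$ without knowing $s$. Draw $r_0$ and an independent noise matrix $W'$, and return
\[\tilde c(r_0)y^\top+\big(I-\tilde c(r_0)\tilde c(r_0)^\top\big)W' .\]
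So it suffices to compare the two laws of $y$. Given $s$, that law is $\bigotimes_j\Gamma_{s_j}$. Replacing each factor by $(1-p)\Nc+p\Gamma'_{s_j}$ changes it by at most $B\sigma$.

Now expand the product over one group of $K$ symbols and average over those symbols. The terms with at most one factor $\Gamma'$ depend only on the laws of single symbols, so they coincide under $D$ and $D'$. The other terms have total mass at most $K^2p^2$. Since the groups are independent,
\[
\TV(\mathsf T(D),\mathsf T(D'))\le2B\sigma+(B/K)K^2p^2=O(N^{-3}).
\]

\medskip
{\scshape Part 3.} Take $\mathcal R$ from Lemma \ref{lem:block}, and let $n_{\mathcal R}(y)$ be the number of $j$ with $y_j\in\mathcal R$. Set $t^*=Bp\,(U(\Ac)-3/(4N))$ and
\[
\mathcal D=\{y:\ \Lambda(y)\ge BC-\Delta/200,\ \ n_{\mathcal R}(y)\le t^*\}.
\]
The test rejects if and only if $Y_{r_0}\notin\mathcal D$ for every $r_0$.

Suppose that the fraction of symbols of $s$ in $\Ac$ is at most $U(\Ac)-1/N$. Under $\Nc(u(s,r),I)$, the count $n_{\mathcal R}$ has mean at most $t^*-Bp/(5N)$ and variance at most $2Bp$. It therefore exceeds $t^*$ with probability $O(N^{-14})$. Together with \eqref{eq:conc}, this shows that the true $r_0$ satisfies $Y_{r_0}\in\mathcal D$ with probability $1-O(N^{-4})$.

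Under $\Gamma^{\otimes B}$, the count is binomial with mean between $t^*+Bp/(2N)$ and $2Bp$. The Chernoff bound gives $\Gamma^{\otimes B}(n_{\mathcal R}\le t^*)\le e^{-\Delta/16}$. So under $\Nc(0,I_d)$ the test fails to reject with probability at most
\[
2^J\Nc(\mathcal D)=2^J\int_{\mathcal D}e^{-\Lambda}\,d\Gamma^{\otimes B}\le2^Je^{-BC+\Delta/200-\Delta/16}\le e^{-\Delta/50},
\]
by \eqref{eq:J}. All the error bounds in parts 1--3 are below $1/N$ for large $N$. \qed

\subsection{Proofs of Theorem \ref{thm:test}, Corollary \ref{cor:depth}, and Theorem \ref{thm:envelope}}\label{app:lower}

{\scshape From a list model to a Gaussian problem.} Take a list model from Lemma \ref{lem:lists}, and apply Proposition \ref{prop:encoder} with a large enough $N\ge\max\{b,K,1/\gamma\}$. Let $\theta$ consist of $B/K$ list parameters, one cyclic shift for each of them, and the string $r$. Let $s$ be the concatenation of the shifted lists, and set $\mu(\theta)=aS(s,r)$. This Gaussian problem has two properties.
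\begin{enumerate}
\item[(a)] If the list model is $\gamma$-separated, some test has size at most $1/N$ and power at least $1-1/N$.
\item[(b)] For every prior $\lambda$ of the list model, some prior $\lambda'$ on $\theta$ satisfies $\TV(F_{\lambda'},\mathsf T(D_\lambda^{\otimes B}))\le1/N$.
\end{enumerate}
Property (a) is part 3 of the proposition. For (b), draw the list parameters independently from $\lambda$, and draw the shifts and $r$ uniformly. The groups are then independent and every symbol has law $D_\lambda$, so part 2 applies.

\medskip
{\scshape Proof of Theorem \ref{thm:test}.} We use two published results. Both hold for circuits with arbitrary additional gates, because the reductions use the given circuit only as an oracle.
\begin{itemize}
\item \emph{Goldreich and Levin (1989).} Let $h$ take values in $\{0,1\}^n$. If a circuit computes $\langle h(x),y\rangle \bmod 2$ for a fraction $1/2+\delta$ of the pairs $(x,y)$, then a circuit larger by a factor polynomial in $|x|$, $n$, and $1/\delta$ computes $h(x)$ for a fraction $(\delta/n)^{O(1)}$ of the $x$.
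\item \emph{Sudan, Trevisan, and Vadhan (2001).} Let $h$ be a polynomial of total degree at most $n$ in $n$ variables over a finite field $\F'$. Suppose that a circuit agrees with $h$ on a fraction $\delta>c\sqrt{n/|\F'|}$ of inputs, where $c$ is an absolute constant. Then a circuit larger by a factor polynomial in $n$, $1/\delta$, and $\ln|\F'|$ computes $h$ everywhere.
\end{itemize}

Fix a $\PSPACE$-complete language. Let $h_n$ be the multilinear extension of its indicator on $\{0,1\}^n$ over the field of order $2^n$. Put $\chi_n(x,y)=\langle h_n(x),y\rangle\bmod2$. This function is computable in polynomial space, so a quantified formula for it can be constructed in time polynomial in $n$. Apply part 2 of Lemma \ref{lem:lists} to this formula, and then the construction above with a polynomially bounded $N\ge3n$. This defines the $n$-th problem. Part 1 of the theorem follows from (a).

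For part 2, let $\lambda$ be the prior of Lemma \ref{lem:lists}. By \eqref{eq:tv}, property (b), and part 1 of Proposition \ref{prop:encoder},
\[
\int\varphi_n\,d\mathsf T(U^{\otimes B})-\int\varphi_n\,d\mathsf T(D_\lambda^{\otimes B})\ge\frac1n-\frac2N\ge\frac1N .
\]
Change the laws of the symbols from $U$ to $D_\lambda$ one at a time. At some position the rejection probability drops by at least $1/(NB)$. By averaging, we can fix the other symbols, the string $r$, the noise $W$, and the coins of the test while preserving this drop. The decision is then a Boolean function $\psi$ of the remaining symbol, and $\E_U\psi-\E_{D_\lambda}\psi\ge1/(NB)$.

The function $\psi$ has a polynomial-size circuit with one $\varphi_n$ gate. Indeed, coordinate $j$ of the data equals $W_j$ or $W_j+a$, according to bit $j$ of $S(s,r)$, and both rounded values can be built into the circuit. By Lemma \ref{lem:lists}, a polynomial-size circuit with one $\varphi_n$ gate agrees with $\chi_n$ on a fraction $1/2+1/(NB)$ of inputs. For large $n$, the two cited results turn it into a polynomial-size circuit with $\varphi_n$ gates that computes $h_n$ everywhere. On $\{0,1\}^n$, that circuit decides the complete language. \qed

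\medskip
{\scshape Proof of Corollary \ref{cor:depth}.} Suppose the conclusion fails. By Theorem \ref{thm:test}, the truth of quantified formulas has polynomial-size circuits with gates for some $\mathcal O\in\CH$. As in Karp and Lipton (1980), guess such circuits for all lengths up to that of the input. Then check, for all formulas of these lengths, that the circuits are correct on quantifier-free formulas and consistent with eliminating the first quantifier. This gives $\PSPACE\subseteq\Sigma_2^{\mathcal O}\subseteq\CH$. \qed

\medskip
{\scshape Proof of Theorem \ref{thm:envelope}.} Use part 1 of Lemma \ref{lem:lists} and take $N\ge2/\epsilon$. If $\Psi$ is false, (a) gives the required test. If $\Psi$ is true, then $D_\lambda=U$ for some $\lambda$. Property (b) and part 1 of Proposition \ref{prop:encoder} give $\TV(F_{\lambda'},G)\le2/N\le\epsilon$, and \eqref{eq:tv} applies. For the last assertion, run the reduction with accuracy at most $\min\{\epsilon,\alpha\}$. Membership in $\PSPACE$ follows from Theorem \ref{thm:upper}. \qed

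\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

It suffices to obtain error $O(\epsilon)$, since $\epsilon$ can be rescaled. Consider first a simulable problem. Put $\eta=1/\lceil2/(\alpha\epsilon)\rceil$ and $T=(k+1)/\eta^2\ge\ln(M+1)/\eta^2$. Add a slack index $*$ to $\Theta$, and start with all $M+1$ weights equal to one. In round $t$, let $p_t$ be the normalized weights and define
\[
\kappa_{t,\theta}=\frac{p_{t,\theta}}{\alpha},\qquad
\varphi_t=\mathbf 1\Big\{g>\sum_{\theta\in\Theta}\kappa_{t,\theta}f_\theta\Big\},\qquad
e_{t,\theta}=\int\varphi_t\,dF_\theta-\alpha,\qquad e_{t,*}=0 .
\]
Then multiply the weight of each index $\theta$ by $1+\eta e_{t,\theta}$. Comparing the final total weight with each single weight, and using $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, gives
\[
\frac1T\sum_t\langle p_t,e_t\rangle\ge\max_{\theta\in\Theta\cup\{*\}}\frac1T\sum_te_{t,\theta}-2\eta .
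\]
Let $\bar\varphi=T^{-1}\sum_t\varphi_t$ and $\delta=(\text{size}(\bar\varphi)/\alpha-1)_+$. The maximum above equals $\alpha\delta$. By \eqref{eq:dual}, $\bar v\le f(\kappa_t)=\text{power}(\varphi_t)-\langle p_t,e_t\rangle/\alpha$. Averaging over $t$,
\[
\bar v\le\text{power}(\bar\varphi)-\delta+\epsilon\le\text{power}\big(\bar\varphi/(1+\delta)\big)+\epsilon .
\]
The test $\bar\varphi/(1+\delta)$ has size at most $\alpha$. Rounding its values down to dyadic numbers makes it digital, at a further cost of at most $\epsilon$ in power.

Each rejection rate of $\varphi_t$ is a dyadic number with at most $n$ digits. The weights in a given round have a common denominator and polynomially many digits. To evaluate $\varphi_t(y)$, run through all $\theta$ and all coin strings of the samplers, keeping only running sums and recomputing $\varphi_1,\dots,\varphi_{t-1}$ whenever they are needed. The recursion has depth $O(T)$ and each level uses polynomial space. The same method computes $\delta$ and the power of the final test, which is within $O(\epsilon)$ of $\bar v$.

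For a Gaussian problem, apply Lemma \ref{lem:discrete} below with accuracy $\epsilon$. Composing an optimal Gaussian test with the kernel of that lemma, and scaling by $\alpha/(\alpha+2\epsilon)$, shows that the simulable problem has envelope at least $\bar v-O(\epsilon)$. Conversely, take the test just constructed for the simulable problem, apply it to the labels, and scale it by $\alpha/(\alpha+\epsilon)$. After rounding down, this is a digital test of size at most $\alpha$ for the Gaussian problem, and its power has changed by $O(\epsilon)$. \qed

\section{Additional Results}\label{app:more}

\subsection{Discretization}

\begin{lemma}\label{lem:discrete}
Given a Gaussian problem and an integer $1/\delta$, one can construct, in time polynomial in the description length and $1/\delta$, a labeling of the rounded data and a simulable problem $(\tilde F_\theta,\tilde G)$ with the following properties. The law of the label under $F_\theta$ is within $\delta$ of $\tilde F_\theta$ in total variation. A Markov kernel that does not depend on $\theta$ maps $\tilde F_\theta$ to within $2\delta$ of $F_\theta$. Both statements also hold for $G$ and $\tilde G$, with the same kernel.
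\end{lemma}

\begin{proof}
Each coordinate has law $\Nc(0,1)$ or $\Nc(a,1)$. Cover the points within distance $d/\delta+1$ of $\{0,a\}$ by dyadic intervals of a common length between $\delta/(8d)$ and $\delta/(4d)$. Give each interval its own label, and give the rest of the line one more label. Replacing a label by a uniform point of its interval, and the extra label by zero, recovers both laws to within $\delta/d$. The probabilities of the polynomially many labels can be approximated by dyadic numbers to within $\delta/d$ in total variation. Sum these errors over the $d$ coordinates.
\end{proof}

\subsection{Proof of Proposition \ref{prop:quad}}\label{app:quad}

Take a Gaussian problem from Appendix \ref{app:lower}, and write its circuit with NAND gates. Introduce a real parameter $\theta_w$ for each wire $w$. The \emph{residuals} are $\theta_w(1-\theta_w)$ for every wire, and $\theta_w-1+\theta_{w'}\theta_{w''}$ for every gate with inputs $w',w''$ and output $w$.

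Choose a rational $\delta\le1/10$ with $2a\delta\sqrt d\le1/N$. Choose a polynomially bounded integer $t$ such that independent standard normal variables, one per residual, all lie in $[-t,t]$ with probability at least $1-1/N$. Let the first $d$ regression functions be $a\theta_w$ for the output wires. Let the others be the residuals multiplied by $2t/\delta$.

The new null set contains the old means padded with zeros. Under these means and under the alternative, the new coordinates are independent noise. The total variation bounds of Appendix \ref{app:lower} are therefore unchanged. The reduction in Theorem \ref{thm:test} is also unchanged, with the extra noise fixed along with $W$.

It remains to extend a test that has both errors at most $1/N$. Reject when that test rejects and all the new coordinates lie in $[-t,t]$. The power is at least $1-2/N$. If some residual exceeds $\delta$ in absolute value, the rejection probability is at most $1/N$. Otherwise each $\theta_w$ is within $2\delta$ of $\{0,1\}$. After rounding, each gate residual is an integer of absolute value at most $7\delta+4\delta^2<1$, so it vanishes. The first $d$ means are then within Euclidean distance $1/N$ of an old null mean, and the rejection probability is at most $2/N$. The choices $N\ge3n$ and $N\ge2/\epsilon$ absorb the factor two. \qed

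\subsection{Proof of Proposition \ref{prop:lfd}}\label{app:lfd}

We use the following result of Sahai and Vadhan (2003), combined with Fortnow (1987). Let $c_1,c_2\in(0,1)$ be constants with $c_1<c_2^2$. There is an $\mathsf{AM}$ protocol that accepts pairs of sampling circuits at total variation distance at most $c_1$, and rejects pairs at distance at least $c_2$.

Put $c=(1-\alpha-\epsilon)/2$ and fix $\delta\le\alpha c/100$ with $1/\delta$ an integer. Given $\Psi$, apply Theorem \ref{thm:envelope} with accuracy $\delta$. If $\Psi$ is false, every prior satisfies $\TV(F_\lambda,G)\ge1-2\delta$, by \eqref{eq:tv}. If $\Psi$ is true and $\lambda$ is $\epsilon$-least favorable, then, writing $f_\lambda$ for the density of $F_\lambda$,
\[
\int(g-\mathrm{cv}\cdot f_\lambda)_+\,d\nu+\alpha\cdot\mathrm{cv}\le\alpha+\delta+\epsilon\le1-c .
\]
Hence $\mathrm{cv}\le1/\alpha$ and $\int\min(g,\mathrm{cv}\cdot f_\lambda)\,d\nu\ge c$. It follows that $\int\min(g,f_\lambda)\,d\nu\ge\alpha c$, that is, $\TV(F_\lambda,G)\le1-\alpha c$.

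The prover sends a circuit that samples $\lambda$. The verifier uses Lemma \ref{lem:discrete} to form samplers for $\tilde F_\lambda$ and $\tilde G$. If $\Psi$ is true and the prover is honest, their distance is at most $c_1=1-\alpha c+2\delta$. If $\Psi$ is false, it is at least $c_2=1-6\delta$, whatever the prover sends. Since $c_1<c_2^2$, the cited protocol applies. Truth of quantified formulas thus has an interactive proof with a constant number of rounds, and so lies in $\mathsf{AM}$ (Arora and Barak, 2009, Chapter 8). \qed

\end{document}
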